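\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newcommand{\BMS}{\{\textrm{BMS}(c)\}}
\newcommand{\Cp}{\mathrm{C}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\widetilde{\mathbb{E}}}
\newcommand{\Ea}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Beyond the Least Degraded Channel: Block Degradation with respect to a Channel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the family of binary-input memoryless output-symmetric (BMS) channels of capacity $c$, $0<c<1$. We ask for the highest capacity per letter of a channel on {\em blocks} of $n$ bits that is exactly degraded with respect to $n$ uses of every member. For every $c$, its limit in $n$ is strictly larger than the capacity of the least degraded channel, and strictly smaller than $c$. As $c\to0$ the limit is of order $c$, whereas the least degraded channel has capacity at most $c^{3/2}$. For upgraded channels, blocks give no improvement.
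\end{abstract}

\section{Introduction}
Degradation allows one channel to stand in for many. Suppose that a channel is degraded with respect to all members of a family. A receiver designed for it can then be placed behind any member, after a front end adapted to that member, and it behaves in the same way whatever is transmitted. Liu, Hassani and Urbanke \cite{lhu} described the best stand-in for the family $\BMS$ of BMS channels of capacity $c$. This is the {\em least degraded} channel, of capacity $\Cp^*<c$. They also described its counterpart, the {\em least upgraded} channel, of capacity $\Cp_*>c$.

Their front end treats one symbol at a time. We ask how much of the loss $c-\Cp^*$ is due to this restriction. Let the front end act on $n$ symbols jointly, and let $\Cp^*_\infty$ be the best capacity per letter of a stand-in as $n\to\infty$.

Two answers suggest themselves. The first is $c$, since a code for the compound channel \cite{bbt} turns every member into an almost noiseless channel of rate close to $c$. But this holds only approximately, and only when a codeword is sent. The second is $\Cp^*$. For a fixed input distribution, the largest mutual information of a common degradation is Kolchinsky's redundancy \cite{kol}, which Rauh {\em et al.}\ proved to be additive over independent inputs \cite[Thm.~13]{rauh}. Hence blocks give no gain under the uniform input.

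We show that neither answer is correct. For every $0<c<1$,
\begin{equation}\label{equ-main}
\Cp^*<\Cp^*_\infty<c .
\end{equation}
As $c\to0$, the gain from blocks is an unbounded factor:
\begin{equation*}
0.176-o(1)\le \Cp^*_\infty/c\le0.827+o(1),\qquad \Cp^*/c\le\sqrt c .
\end{equation*}
On the upgraded side, $\Cp_*$ remains optimal for all $n$. We do not determine the exact value of $\Cp^*_\infty$.

On more than two inputs, degradation is known not to define a lattice \cite{br}. Our result shows that this failure occurs for powers of BMS channels and that it affects the capacity per letter. The simulation of one given channel by another is studied in \cite{had}. Here the simulated channel is ours to choose, but it must serve a whole family.

\subsection{Channel Model}
We describe a BMS channel $a$ in the $D$-domain \cite{ru08}. Its input is $x\in\{\pm1\}$, its output is $y\in[-1,1]$, and
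\begin{equation*}
a(\dd y|x)=(1+xy)\,Q_a(\dd y)
\end{equation*}
for a symmetric probability measure $Q_a$. Its capacity in bits is $1-\int\hh(|y|)\dd Q_a$, where $\hh(z)\triangleq h_2((1-z)/2)$ and $h_2$ is the binary entropy function. The function $\hh$ is concave and satisfies $\hh(z)\ge1-z^2$. The BSC of capacity $c$ has crossover probability $\epsilon<1/2$, and we put $\rho\triangleq1-2\epsilon$. Thus $\hh(\rho)=1-c$ and $c\le\rho^2$.

\subsection{Degradedness}
For channels with a common input alphabet, $V\preceq W$ means that $V$ equals $W$ followed by a stochastic kernel. For BMS channels, $a'\preceq a$ if and only if $\Lambda_{a'}\ge\Lambda_a$ on $[0,1]$, where
\begin{equation*}
\Lambda_a(z)\triangleq\int\big(1-\max\{z,|y|\}\big)\,Q_a(\dd y);
\end{equation*}
see \cite{ru08} and \cite[Lemma~1]{lhu}. By \cite[Thm.~3]{lhu}, the maximum of $\Lambda_a(z)$ over $\BMS$ is
\begin{equation}\label{equ-max}
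\overline\Lambda(z)=\begin{cases}(1-c)(1-z)/\hh(z)&\text{if }z\le\rho,\\ 1-z&\text{if }z\ge\rho.\end{cases}
\end{equation}
The least degraded channel $a^*$ corresponds to the concave envelope $\Lambda^*$ of $\overline\Lambda$. The least upgraded channel $a_*$ corresponds to the pointwise minimum of the $\Lambda_a$.

\subsection{Block Channels}
Let $a^n$ denote $n$ independent uses of $a$. Let $\mathcal D_n$ be the set of channels $V$ with input alphabet $\{\pm1\}^n$ such that $V\preceq a^n$ for all $a\in\BMS$. With $\Cp(V)$ the Shannon capacity, define
\begin{equation*}
\Cp^*_n\triangleq\frac1n\sup_{V\in\mathcal D_n}\Cp(V),\qquad \Cp^*_\infty\triangleq\sup_n\Cp^*_n .
\end{equation*}
Taking products shows that $n\Cp^*_n$ is superadditive, so $\Cp^*_n\to\Cp^*_\infty$.

\section{Single-Letter Channels}
We need only a few properties of $a^*$. Write $Q\triangleq Q_{a^*}$ and $q\triangleq Q\{0\}$.

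\begin{lemma}\label{lemma-star}
The measure $Q$ is supported on $[-\rho,\rho]$, has atoms at $0$ and $\pm\rho$, and satisfies $\int|y|\dd Q=c$. Moreover, $\Cp^*\le c^2/\rho\le c^{3/2}$.
\end{lemma}
\begin{proof}
On $[0,\rho]$ the derivative of $\overline\Lambda$ is $(1-c)\log_2(\frac{1+z}2)/\hh(z)^2<0$. On the same interval, the concavity of $\hh$ gives
\begin{equation*}
1-z-\overline\Lambda(z)\ge(1-\rho)(\hh(z)-\hh(\rho))\ge\tfrac{(1-\rho)c}{\rho}(\rho-z).
\end{equation*}
So for some $\delta>0$ the concave functions $1-c-\delta z$ and $1-z-\delta(\rho-z)_+$ lie above $\overline\Lambda$, and hence above $\Lambda^*$. The first touches $\overline\Lambda$ at $0$, and the second on $[\rho,1]$. Since $\Lambda^*(0)=1-\int|y|\dd Q$ and the right derivative of $\Lambda^*$ is $-Q\{|y|\le z\}$, the claims on $Q$ follow. For the last claim, integrate the inequality $1-\hh(z)\le cz/\rho$, valid on $[0,\rho]$.
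\end{proof}

In \cite[Cor.~4, Thm.~5]{lhu} the envelope is taken to be the chord over $[0,\rho]$, which yields $\Cp^*=c^2/\rho$. This step needs a restriction on $c$. For $\epsilon=0.05$ and $z=0.8$ the chord has value $0.1207$, while $\overline\Lambda(z)=0.1221$. We therefore use $c^2/\rho$ only as an upper bound.

The next property records where blocks do not help. The proof of its first part is the chain-rule argument of \cite{rauh}.

\begin{property}\label{prop-single}
Let $X$ be uniform on $\{\pm1\}^n$, and let $Z$ be the output of $V$. If $V\in\mathcal D_n$, then $I(X;Z)\le n\Cp^*$. If $V\succeq a^n$ for all $a\in\BMS$, then $I(X;Z)\ge n\Cp_*$. In particular, $a_*^n$ has the lowest capacity among the upgraded block channels.
\end{property}
\begin{proof}
Any binary-input channel becomes a BMS channel if its input is multiplied by a uniform sign that is revealed at the output. This preserves the mutual information under the uniform input, and every degradation relation with a BMS channel.

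In the first case, the channel from $X_j$ to $(Z,X_1^{j-1})$ is degraded with respect to every $a$, because the other inputs and outputs can be simulated. Hence $I(X;Z)=\sum_jI(X_j;Z,X_1^{j-1})\le n\Cp^*$. In the second case, the channel from $X_j$ to $Z$ is upgraded with respect to every $a$. Hence $I(X;Z)\ge\sum_jI(X_j;Z)\ge n\Cp_*$.
\end{proof}

\section{Block Degradation at Low Capacity}
We first give an explicit member of $\mathcal D_n$ with a single output bit. It rests on the fact that every member of the family can reproduce the characteristic function of the BEC with a bounded complex estimator. Complex generating functions of the BEC and the BSC also appear in population recovery \cite{psw,dos}.

\begin{lemma}\label{lemma-cayley}
For every $a\in\BMS$ and $\varphi\in(0,\pi)$ there is a complex function $\phi$ with $|\phi|\le1$ and
\begin{equation*}
\int\phi(y)\,a(\dd y|x)=1-c+ce^{i\varphi x},\qquad x=\pm1 .
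\end{equation*}
\end{lemma}
\begin{proof}
Let $\tau=\tan(\varphi/2)$ and $\phi_0(y)=(1+i\tau y)/(1-i\tau y)$, so that $|\phi_0|=1$. By the symmetry of $Q_a$,
\begin{equation*}
\int\phi_0(y)\,a(\dd y|x)=1+(2i\tau x-2\tau^2)\int\frac{y^2\,\dd Q_a}{1+\tau^2y^2}.
\end{equation*}
This equals $1+c'(e^{i\varphi x}-1)$, where
\begin{equation*}
c'=\int\frac{(1+\tau^2)y^2}{1+\tau^2y^2}\dd Q_a\ge\int y^2\dd Q_a\ge c .
\end{equation*}
Take $\phi=1-c/c'+(c/c')\phi_0$.
\end{proof}

\begin{theorem}\label{theorem-low}
For all $0<c<1$ and all $n$,
\begin{equation}\label{equ-low}
\Cp^*_n\ge\frac1n\Big(1-\hh\big(|\mathrm{Im}\,(1-c+ce^{i\pi/4})^n|\big)\Big).
\end{equation}
Consequently, $\liminf_{c\to0}\Cp^*_\infty/c\ge0.176$.
\end{theorem}
\begin{proof}
Take $\varphi=\pi/4$. Given the output $y$ of $a^n$, produce $\pm1$ with probability $\frac12(1\pm\mathrm{Im}\prod_j\phi(y_j))$. The resulting channel is
\begin{equation*}
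V(\pm1|x)=\frac12\Big(1\pm\mathrm{Im}\prod_{j}(1-c+ce^{i\pi x_j/4})\Big).
\end{equation*}
It does not depend on $a$, so $V\in\mathcal D_n$. On the two constant inputs it is a BSC, which gives (\ref{equ-low}). For $n=\lfloor1/c\rfloor$ and $c\to0$, the imaginary part in (\ref{equ-low}) tends to $e^{1/\sqrt2-1}\sin(1/\sqrt2)=0.4846\ldots$, at which $1-\hh=0.1768\ldots$
\end{proof}

\section{Block Degradation at Every Capacity}\label{sec-all}
Repetition is efficient only at low capacity, and for general $c$ we use a random code. We replace $a^*$ by a slightly better channel on a few positions. Members close to the BEC can reach this better channel only through a kernel with a negative entry. We show that the negative terms can be absorbed once the output is reduced to the decoded message.

\subsection{Reduction to Two Channels}
Put $\rho'=(1+\rho)/2$, $\sigma=c(1/\rho'-1)$ and $\zeta=\min\{\sigma^2,c\}$. For $\theta\in[0,1]$, let $a_\theta$ be the BMS channel with
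\begin{equation*}
Q_{a_\theta}=Q+\theta q\big(\tfrac12\delta_\zeta+\tfrac12\delta_{-\zeta}-\delta_0\big).
\end{equation*}
Then $a^*=a_0\preceq a_\theta\preceq a_1$. The capacity of $a_\theta$ in nats is $I^*+\theta\Delta$, where $I^*=\Cp^*\ln2$ and $\Delta>0$. Let $\hat a$ be the channel with outputs $0,\pm1$ given by
\begin{equation*}
\hat a(0|x)=1-\frac c{\rho'},\qquad \hat a(\pm1|x)=\frac c{2\rho'}(1\pm\rho'x).
\end{equation*}

\begin{lemma}\label{lemma-two}
Every $a\in\BMS$ satisfies $a\succeq a_1$ or $a\succeq\hat a$.
\end{lemma}
\begin{proof}
Suppose first that $\Lambda_a(0)\le1-c-\sigma^2$. For $z\ge\zeta$ we have $\Lambda_a(z)\le\Lambda^*(z)=\Lambda_{a_1}(z)$. For $z\le\zeta$ we have $\Lambda_a(z)\le1-c-\zeta\le\Lambda^*(\zeta)\le\Lambda_{a_1}(z)$. Hence $a\succeq a_1$.

Otherwise, $\hh(z)\ge1-z^2$ gives
\begin{equation*}
\int|y|(1-|y|)\dd Q_a\le1-c-\Lambda_a(0)\le\sigma^2 .
\end{equation*}
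Since $1-\max\{z,|y|\}\le(1-z)(1-|y|)+|y|(1-|y|)$, it follows that $\Lambda_a(z)\le(1-c)(1-z)+\sigma^2$. Also, (\ref{equ-max}) gives $\Lambda_a(z)\le\frac{1-c}{1+z}\le(1-c)(1-z)+z^2$. Together these yield $\Lambda_a(z)\le(1-c)(1-z)+\sigma z$. The right side is $\Lambda_{\hat a}(z)$ for $z\le\rho'$, and $\Lambda_{\hat a}(z)=1-z$ for $z\ge\rho'$. Hence $a\succeq\hat a$.
\end{proof}

Define kernels from $\{0,\pm1\}$ to $[-\rho,\rho]$ by
\begin{align*}
K_0(\dd z|{\pm1})&=\tfrac2c(\pm z)_+Q(\dd z),\\
K_0(\dd z|0)&=\tfrac{\rho'-|z|}{\rho'-c}Q(\dd z),\\
K_\theta(\cdot|{\pm1})&=K_0(\cdot|{\pm1})+\theta\tfrac{q\zeta}c(\delta_{\pm\zeta}-\delta_0),\\
K_\theta(\cdot|0)&=K_0(\cdot|0)+\theta q\tfrac{\rho'-\zeta}{\rho'-c}\big(\tfrac12\delta_\zeta+\tfrac12\delta_{-\zeta}-\delta_0\big).
\end{align*}
All four have total mass one, and substitution shows that
\begin{equation}\label{equ-kernel}
\textstyle\sum_y\hat a(y|x)K_\theta(\dd z|y)=a_\theta(\dd z|x).
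\end{equation}
The kernel $K_0$ is stochastic, but for $\theta>0$ the measure $K_\theta(\cdot|{\pm1})$ has a negative atom at $0$. The measures $|K_\theta-K_0|(\cdot|y)$ have mass at most $2\theta$, and $K_\theta(\cdot|0)\ge(1-\theta)K_0(\cdot|0)$. By Lemma~\ref{lemma-star},
\begin{equation*}
\alpha\triangleq\min\big\{K_0(\{0\}|0),K_0(\{\rho\}|0),K_0(\{\rho\}|1)\big\}>0 .
\end{equation*}

\subsection{The Block Channel}
We use the constants
\begin{gather*}
\Gamma=\frac{1+\rho}{1-\rho},\qquad\gamma_j=\frac q4\Big(\frac\epsilon2\Big)^j,\qquad\beta=\frac{q\alpha\rho^2}{8\Gamma},\\
L_0=\lceil2/\beta\rceil,\qquad\ell=1+\lceil6\Gamma/\Delta\rceil,\qquad L=2L_0+\ell,
\end{gather*}
and the parameters
\begin{gather*}
k=\lceil n^{0.6}\rceil,\quad b=\lceil n^{0.7}\rceil,\quad\theta=(\ln n)^{-3},\quad g=\Delta\theta k/3,\\
M=\lfloor e^{nI^*+g}\rfloor,\qquad t=nI^*+2g,\qquad\mu=e^{-g}.
\end{gather*}
In this section and in the appendix, $n$ is large and all implied constants depend only on $c$. Note that $Me^{-t}\le\mu$ and $n^{0.59}\le g\le k=o(b)$.

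Take codewords $x_1,\dots,x_M\in\{\pm1\}^n$. For $z\in[-\rho,\rho]^n$ and a set $S$ of messages, define
\begin{equation*}
u_m=e^{-t}\prod_{j=1}^n(1+x_{m,j}z_j),\quad\psi_m=\frac{u_m}{1+u_m},
\end{equation*}
and $\psi_S=\prod_{m\in S}\psi_m$. For fixed $z$, the mean of $u_m$ over a uniform $x_m$ is $e^{-t}$. If we weight $x_m$ by $e^tu_m$, its bits remain independent and equal $\pm1$ with probabilities $(1\pm z_j)/2\ge\epsilon$. We call this the {\em posterior law}.

Let $B$ be a uniformly random subset of $\{k+1,\dots,n\}$ of size $b$, and let $A$ consist of the other positions $j>k$. The {\em pattern} of a set $T$ of messages at position $j$ is $(x_{m,j})_{m\in T}$. Call $T$ {\em balanced} if, for every $T'\subseteq T$, each of the $2^{|T'|}$ patterns of $T'$ occurs in at least $2\gamma_{|T'|}n$ positions $j\in A$ with $z_j=0$. Let $\chi_T$ be the indicator of this event. In subscripts we write $m$ for $\{m\}$.

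A message $m$ is a {\em candidate} if $\prod_{j\in A}(1+x_{m,j}z_j)\ge e^{t-n^{0.8}}$. If all sets of at most $L$ candidates are balanced, let $\cL$ be the set of candidates. Otherwise let $\cL=\emptyset$. Both $\cL$ and $\chi_T$ depend only on $(B,z_A)$. Put
\begin{equation*}
d_m=\one\{m\in\cL\}\,\psi_m\prod_{m'\in\cL\setminus\{m\}}(1-\psi_{m'}).
\end{equation*}
If each $m'\in\cL$ is accepted independently with probability $\psi_{m'}$, then $d_m$ is the probability that $m$ alone is accepted. Hence $\sum_md_m\le1$.

Let $\E^\theta_x$ be the expectation over $B$ and $z$, where $z$ is obtained by sending the first $k$ bits of $x$ through $a_\theta$ and the rest through $a_0$. Our channel is
\begin{equation}\label{equ-V}
V(m|x)=\frac n{n+1}\Big(\E^\theta_x\big[d_m+\sqrt\mu\,\chi_m\psi_m\big]+\sqrt\mu\,\E^0_x\psi_m\Big),
\end{equation}
and the remaining probability goes to an erasure symbol. The two terms with $\sqrt\mu$ serve to absorb small negative errors.

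\begin{lemma}\label{lemma-error}
For independent uniform codewords, the mean of $1-\E^\theta_{x_m}d_m$ is $o(1/n)$.
\end{lemma}
\begin{proof}
We have $1-d_m\le\one\{m\notin\cL\}+(1-\psi_m)+\sum_{m'\ne m}\psi_{m'}$. The last sum has mean at most $\mu$. The variable $\ln u_m$ has mean $g$, and $t+\ln u_m$ is a sum of $n$ independent bounded terms. By Hoeffding's inequality \cite{hoe}, $\ln u_m\ge g/2$ except with probability $e^{-\Omega(g^2/n)}$. In that case $1-\psi_m\le e^{-g/2}$, and $m$ is a candidate because $k+b=o(n^{0.8})$.

It remains to exclude unbalanced sets of candidates. For $m'\ne m$, bound the indicator that $m'$ is a candidate by $e^{n^{0.8}-t}\prod_{j\in A}(1+x_{m',j}z_j)$. This gives $x_{m'}$ the posterior law on $A$. The sum over $m'$ costs a factor of at most $e^{n^{0.8}}$ for each wrong message in the set. After this change of measure the positions of $A$ are independent. Each has $z_j=0$ and a given pattern of $T'$ with probability $q2^{-|T'|}\ge4\gamma_{|T'|}$. So the expected number of unbalanced sets of at most $L$ candidates is at most $e^{Ln^{0.8}-\Omega(n)}$.
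\end{proof}

\subsection{Signed Expectations}
Fix an output $y\in\{0,\pm1\}^n$ of $\hat a^n$. Let $\E$ be the expectation over $B$ and over independent $z_j\sim K_0(\cdot|y_j)$. Define $\Es$ in the same way with $K_\theta$ on the first $k$ positions, and $\Ea$ with $K_0+|K_\theta-K_0|$ on those positions. Thus $|\Es f|\le\Ea|f|$. A prime, as in $\Es'$, means that $(B,z_A)$ is held fixed. The remaining integration over $(B,z_A)$ is an ordinary expectation.

Call $T$ {\em good} if, for every $T'\subseteq T$, each pattern of $T'$ occurs in at least $\gamma_{|T'|}b$ positions $j\in B$ with $y_j=0$. Subsets of good sets are good. Call a positive function of $z$ {\em $\Gamma'$-regular} if changing one coordinate multiplies it by at most $\Gamma'$. The functions $u_m$, $\psi_m$ and $1-\psi_m$ are $\Gamma$-regular.

The next lemma says that $\Es$ acts as a positive measure on products that involve only a few codewords.

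\begin{lemma}\label{lemma-pos}
Fix $T$ with $|T|\le L$. Let $\Psi$ be a product of at most $L+1$ factors of the form $u_m$, $\psi_m$ or $1-\psi_m$, with $m\in T$.
\begin{enumerate}[(i)]
\item If $\Psi$ is $\Gamma'$-regular, then $\Ea'\Psi\le e^{2\Gamma'\theta k}\,\E'\Psi$.
\item If $T$ is good, then $\Es'\Psi\ge2^{-k-1}\E'\Psi>0$.
\item $\Ea[\one\{T\text{ balanced, not good}\}\Psi]\le e^{-\Omega(b)}\E\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-pos}.
\end{proof}
By (ii), if $T$ is good, then deleting a factor $\psi_m$ or $1-\psi_m$ can only increase $\Es'\Psi$.

Next we show that only a few codewords matter. Let $R$ be empty or a single message. Define
\begin{align*}
\cH_R&=\{m\notin R:\ \E[\psi_R\psi_m]>e^{-b}\,\E\psi_R\},\\
F_R(S)&=\Es\big[\chi_R\one\{R\cup S\text{ good}\}\,\psi_R\psi_S\big].
\end{align*}
By Lemma~\ref{lemma-pos}, $0\le F_R(S)\le1$ for $S$ disjoint from $R$ with $|S|<\ell$.

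\begin{lemma}\label{lemma-code}
For independent uniform codewords, the following hold with probability $1-o(1)$, simultaneously for all $z$, all $R$, and all $y$ with at least $2\gamma_0n$ zeros:
\begin{enumerate}[(a)]
\item $\sum_m\psi_m(z)=O(n^2)$;
\item $|\cH_R|\le L_0$;
\item $\sum_{1\le|S|<\ell}F_R(S)=O(\mu)\,(F_R(\emptyset)+\E\psi_R)$;
\item $\sum_{|S|=\ell}\Ea[\psi_R\psi_S]=O(\mu)\,\E\psi_R$.
\end{enumerate}
In (c) and (d), $S$ ranges over sets disjoint from $R\cup\cH_R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-code}.
\end{proof}

\subsection{The Gain}
\begin{theorem}\label{theorem-gain}
For every $0<c<1$ and all sufficiently large $n$, we have $\Cp^*_n>\Cp^*$. In particular, $\Cp^*_\infty>\Cp^*$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lemma-error} and~\ref{lemma-code}, some code satisfies (a)--(d) and $\frac1M\sum_m\E^\theta_{x_m}d_m\ge1-1/n$. Fix such a code.

From the output of $a_1^n$ we can generate both vectors $z$ that occur in (\ref{equ-V}). The integrands there are nonnegative, and by (a) their sum over $m$ is at most $1+O(n^2\sqrt\mu)\le1+1/n$. So $V$ is a channel and $V\preceq a_1^n$. The code has average error probability at most $2/n$ on $V$, and Fano's inequality gives
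\begin{equation*}
\Cp(V)\ln2\ge(1-2/n)\ln M-\ln2\ge nI^*+g-O(1).
\end{equation*}
Thus $\Cp(V)>n\Cp^*$. By Lemma~\ref{lemma-two}, it remains to prove $V\preceq\hat a^n$. By (\ref{equ-kernel}), it suffices to show for every $y$ that the numbers
\begin{equation*}
G_m=\Es\big[d_m+\sqrt\mu\,\chi_m\psi_m\big]+\sqrt\mu\,\E\psi_m
\end{equation*}
are nonnegative and have sum at most $1+1/n$.

For $j>k$, almost surely $z_j=0$ implies $y_j=0$. So if $y$ has fewer than $2\gamma_0n$ zeros, no set is balanced, $G_m=\sqrt\mu\,\E\psi_m$, and (a) suffices. Assume that $y$ has at least $2\gamma_0n$ zeros, and put $J_m=F_m(\emptyset)+\E\psi_m$. Since $F_m(\emptyset)\le F_\emptyset(\{m\})\le1$, properties (a)--(c) give
\begin{equation}\label{equ-J}
\sum_{m\notin\cH_\emptyset}F_m(\emptyset)=O(\mu),\qquad\sum_mJ_m=O(n^2).
\end{equation}

{\em Nonnegativity.} Fix $m$, and put
\begin{gather*}
\cH=(\cH_m\cup\cH_\emptyset)\setminus\{m\},\qquad U=\cL\cap\cH,\\
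\textstyle\Phi=\psi_m\prod_{m'\in U}(1-\psi_{m'}).
\end{gather*}
When $m\in\cL$, the Bonferroni inequalities give
\begin{equation*}
\Big|d_m-\sum_{|S|<\ell}(-1)^{|S|}\Phi\psi_S\Big|\le\psi_m\sum_{|S|=\ell}\psi_S,
\end{equation*}
with $S\subseteq\cL\setminus(\cH\cup\{m\})$. By (d), the error contributes $O(\mu)J_m$ to $\Es d_m$.

In each term with $|S|<\ell$, the set $T=\{m\}\cup U\cup S$ lies in $\cL$ and has at most $L$ elements, so it is balanced. Consider first the part of the term where $T$ is not good. Apply Lemma~\ref{lemma-pos}(iii) to each $S$ and to each of the at most $4^{L_0}$ values of $U$. By (a), these parts have total absolute value at most $e^{-\Omega(b)}n^{O(1)}\E\psi_m\le\mu J_m$.

Now consider the part where $T$ is good. Deleting the factors indexed by $U$ shows that, apart from the sign $(-1)^{|S|}$, it lies in $[0,F_m(S)]$. By (c), the terms with $S\neq\emptyset$ contribute $O(\mu)J_m$. Therefore $\Es d_m=P_m+O(\mu)J_m$, where
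\begin{equation*}
P_m=\Es\big[\one\{m\in\cL,\ \{m\}\cup U\text{ good}\}\Phi\big]\in[0,F_m(\emptyset)].
\end{equation*}
Lemma~\ref{lemma-pos}(iii) also gives $\Es[\chi_m\psi_m]+\E\psi_m=(1+o(1))J_m$. Hence, uniformly in $m$ and $y$,
\begin{equation}\label{equ-G}
G_m=P_m+(1+o(1))\sqrt\mu\,J_m\ge0 .
\end{equation}

{\em Normalization.} Fix $(B,z_A)$, and let $U_0=\cL\cap\cH_\emptyset$. If $m\in U_0$ and $\{m\}\cup U$ is good, then its subset $U_0$ is good, and
\begin{equation*}
\Es'\Phi\le\Es'\Big[\psi_m\prod_{m'\in U_0\setminus\{m\}}(1-\psi_{m'})\Big].
\end{equation*}
For distinct $m$, the right sides are distinct terms in the expansion of $\Es'\prod_{m'\in U_0}(\psi_{m'}+(1-\psi_{m'}))=1$. All terms of this expansion are positive by Lemma~\ref{lemma-pos}(ii). Averaging over $(B,z_A)$ gives $\sum_{m\in\cH_\emptyset}P_m\le1$. With (\ref{equ-J}) and (\ref{equ-G}) we obtain $\sum_mG_m\le1+O(n^2\sqrt\mu)\le1+1/n$.
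\end{proof}

\begin{corollary}
For every $0<c<1$ and all sufficiently large $n$, there is no least degraded block channel: no member of $\mathcal D_n$ is upgraded with respect to all the others.
\end{corollary}
\begin{proof}
The set $\mathcal D_n$ is invariant under sign changes of the input. Such a member $V$ would therefore be equivalent to each of its sign changes. By the concavity of mutual information, the uniform input would achieve its capacity. Property~\ref{prop-single} then gives $n\Cp^*_n=\Cp(V)\le n\Cp^*$, a contradiction.
\end{proof}

\section{The Remaining Gap}
The upper bound uses only the BSC and the BEC. The BSC forces a common degradation to be insensitive to a few flipped inputs, and on the BEC this insensitivity costs rate. Let $\mathrm{kl}(\cdot\|\cdot)$ denote binary relative entropy in bits.

\begin{theorem}\label{theorem-upper}
For all $0<c<1$, $n\ge1$, $\lambda>0$ and $0<p<\frac12$,
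\begin{multline}\label{equ-upper}
\Cp^*_n\le\Big(1+\frac1\lambda\Big)\mathrm{kl}(\epsilon\,\|\,\epsilon+\rho p)\\
+\frac1\lambda\log_2\Big(1-c+c\,2^\lambda\big(p^{1+\lambda}+(1-p)^{1+\lambda}\big)\Big).
\end{multline}
\end{theorem}
\begin{proof}
Fix $V\in\mathcal D_n$ and an input $x$. Let $V_p$ be the output law when each bit of $x$ is first flipped independently with probability $p$. The variational formula for relative entropy gives
\begin{equation*}
\lambda\int\log_2\frac{\dd V_p}{\dd V_{1/2}}\dd V_0\le D(V_0\|V_p)+\lambda D_{1+\lambda}(V_p\|V_{1/2}),
\end{equation*}
where $D_{1+\lambda}$ is the R\'enyi divergence. This yields the standard weak triangle inequality
\begin{equation*}
D(V_0\|V_{1/2})\le(1+\tfrac1\lambda)D(V_0\|V_p)+D_{1+\lambda}(V_p\|V_{1/2}).
\end{equation*}
Both divergences obey data processing and are additive on products \cite{veh}. Bound the first through $V\preceq\mathrm{BSC}^n$ and the second through $V\preceq\mathrm{BEC}^n$. The result is $n$ times the right side of (\ref{equ-upper}). Finally, $V_{1/2}$ does not depend on $x$, so $\Cp(V)\le\max_xD(V(\cdot|x)\|V_{1/2})$.
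\end{proof}

\begin{corollary}\label{cor-upper}
For every $0<c<1$ we have $\Cp^*_\infty<c$. Moreover,
\begin{equation*}
\limsup_{c\to0}\frac{\Cp^*_\infty}c\le0.827,\qquad\liminf_{c\to1}\frac{1-\Cp^*_\infty}{1-c}\ge2 .
\end{equation*}
\end{corollary}
\begin{proof}
For fixed $c$, let $\lambda=p\to0$. The first term of (\ref{equ-upper}) is $O(p)$. Also,
\begin{equation*}
2^p(p^{1+p}+1-p)=1+p\ln2-p^2\ln(1/p)+O(p^2),
\end{equation*}
so the second term is at most $c-cp\log_2(1/p)+O(p)$. The sum is less than $c$ for small $p$.

As $c\to0$ we have $\rho^2\sim2c\ln2$, and hence $\mathrm{kl}(\epsilon\|\epsilon+\rho p)\sim4p^2c$. With $p=1/8$ and $\lambda=1/3$, the bound divided by $c$ tends to $0.25+0.5764\ldots$

As $c\to1$, fix $\lambda<1$ and let $p=\epsilon^{1/(1+\lambda)}$, so that $p^2$ and $(1-c)p$ are $o(\epsilon)$. Put $p'=(1+1/\lambda)p/\ln2$. Since $\mathrm{kl}(\epsilon\|\epsilon+\rho p)\le\epsilon\log_2(\epsilon/p)-\log_2(1-p)$, the first term is at most $p'-\epsilon\log_2(1/\epsilon)+O(\epsilon)$. Extracting $2^\lambda$ from the logarithm shows that the second is at most
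\begin{equation*}
1-p'-(1-c)\frac{1-2^{-\lambda}}{\lambda\ln2}+O(\epsilon).
\end{equation*}
Add the two bounds, use $\epsilon\log_2(1/\epsilon)\sim1-c$, and then let $\lambda\to0$.
\end{proof}
Theorem~\ref{theorem-gain} and Corollary~\ref{cor-upper} together prove (\ref{equ-main}).

\section{Numerical Results}
Table~\ref{table} evaluates the explicit bounds. In (\ref{equ-low}) we take $n=1/c$. In (\ref{equ-upper}) we take $(p,\lambda)=(1/8,1/3)$ in the first two rows and $(1/10,1/2)$ in the last.

For $c=0.001$, a channel with one output bit has more than six times the capacity of $1000$ uses of the least degraded channel. For $c=0.5$ the explicit channel gives no gain. There the strict improvement comes from Theorem~\ref{theorem-gain}, whose proof does not give a gain of useful numerical size.

\begin{table}[!htb]
\centering
\begin{tabular}{cccc}
$c$ & $\Cp^*/c$ at most & $\Cp^*_\infty/c$ at least & $\Cp^*_\infty/c$ at most\\
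\toprule
$0.001$ & $0.027$ & $0.176$ & $0.827$\\
$0.01$ & $0.086$ & $0.178$ & $0.828$\\
$0.5$ & $0.642$ & $0.281$ & $0.882$\\
\end{tabular}
\caption{The bounds of Lemma~\ref{lemma-star}, Theorem~\ref{theorem-low} and Theorem~\ref{theorem-upper}.}
\label{table}
\end{table}

\section{Conclusion and Open Problems}
At every capacity, block processing recovers part of the loss of the least degraded channel, and never all of it. The value of $\Cp^*_\infty$ remains open, and so does the sharp constant as $c\to0$. We also do not know whether $1-\Cp^*_\infty=O(1-c)$ as $c\to1$, or how short a block suffices for a gain at a given $c$.

\appendix
\subsection{Proof of Lemma \ref{lemma-pos}}\label{app-pos}
Integrating out a coordinate against a positive measure preserves regularity. As a function of one coordinate, a $\Gamma'$-regular function is everywhere within a factor $\Gamma'$ of its mean under any probability measure. Hence the extra mass $2\theta$ at each of the first $k$ positions costs a factor of at most $1+2\theta\Gamma'$. This proves (i).

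For (ii), let $\Gamma'=\Gamma^{L+1}$ and $r=\lceil\ln^2n\rceil$. To each $i\le k$ with $y_i\ne0$, assign $r$ {\em partners}: positions $j\in B$ with $y_j=0$ at which $T$ has the same pattern as at $i$. Since $kr\le\gamma_Lb$, the sets of partners can be chosen disjoint. The function $\Psi$ is symmetric in the group formed by $i$ and its partners.

Write $\kappa=K_0(\cdot|0)$ and $v=y_i\rho$. On this group, $\E'$ uses the measure $\nu=K_0(\cdot|y_i)\otimes\kappa^{\otimes r}$. The measure used by $\Es'$ is $\nu$, plus a positive measure, minus $\theta'\delta_0\otimes\kappa^{\otimes r}$ with $\theta'\le\theta$. Split the subtracted measure according to the first partner that takes the value $v$. Let $\nu^-$ be the part where no partner does.

In each of the other $r$ parts, exchange coordinate $i$ with that partner. This does not change the integral of $\Psi$. After the exchange, $z_i=v$ and the partner equals $0$, so the part is at most $\theta\alpha^{-2}\nu$. Since $r\theta\alpha^{-2}\le1/2$, we may replace the measure on the group by $\nu^+-\nu^-$ with $\nu^+\ge\nu/2$.

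By regularity, forbidding the value $v$ at one partner multiplies the integral by at most $1-\alpha/\Gamma'$. So for all values of the coordinates outside the group,
\begin{equation*}
\int\Psi\dd\nu^-\le\Gamma'(1-\alpha/\Gamma')^r\int\Psi\dd\nu\le\frac1n\int\Psi\dd\nu^+ .
\end{equation*}
Let $Z^+$ be the integral of $\Psi$ with $\nu^+$ on every group. Expanding the product over the groups gives
\begin{equation*}
\Es'\Psi\ge\big(2-(1+1/n)^k\big)Z^+\ge Z^+/2 .
\end{equation*}
At the positions $i\le k$ with $y_i=0$ we have $K_\theta\ge K_0/2$. Hence $Z^+\ge2^{-k}\E'\Psi$, which proves (ii).

For (iii), part (i) lets us replace $\Ea$ by $\E$ at the cost of a factor $e^{O(k)}$. We may assume that $T$ is balanced with positive probability. Then every pattern of every $T'\subseteq T$ occurs in at least $2\gamma_{|T'|}n$ positions $j>k$ with $y_j=0$. By Hoeffding's inequality for sampling without replacement \cite{hoe}, $T$ fails to be good with probability $e^{-\Omega(b)}$ over $B$. Under $\E$, the set $B$ is independent of $z$. Since $k=o(b)$, (iii) follows.\qed

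\subsection{Proof of Lemma \ref{lemma-code}}\label{app-code}
There are at most $6^n$ pairs $(y,R)$. Fix one, and condition on the codeword of $R$ if $R\ne\emptyset$.

{\em Part (b).} We first find a product probability measure $\pi$ such that, for all $f\ge0$,
\begin{equation}\label{equ-tilt}
\E[\psi_Rf(z)]\le e^{O(\sqrt n)}\,\E[\psi_R]\,\E_\pi f .
\end{equation}
For $R=\emptyset$, take the law of $z$. Otherwise write $u$ and $\psi$ for the functions of the message in $R$. Let $\lambda\in[0,1]$ minimize $\E u^\lambda$, and let $\pi$ be the law of $z$ weighted by $u^\lambda/\E u^\lambda$. With $s=\ln u$,
\begin{equation*}
\tfrac12\exp\min\{-\lambda s,(1-\lambda)s\}\le\psi u^{-\lambda}\le1 .
\end{equation*}
By the optimality of $\lambda$, the mean $\E_\pi s$ is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case the minimum above vanishes at $s=\E_\pi s$. It is $1$-Lipschitz in $s$, and $\mathrm{Var}_\pi s=O(n)$. Jensen's inequality gives $\E\psi\ge e^{-O(\sqrt n)}\E u^\lambda$, and (\ref{equ-tilt}) follows.

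If $m\in\cH_R$, then (\ref{equ-tilt}) gives $\E_\pi\psi_m\ge e^{-2b}$. This forces $\E_\pi\ln u_m\ge-n^{0.9}$, since otherwise Hoeffding's inequality gives $\E_\pi\psi_m\le e^{-\Omega(n^{0.8})}$.

At each position with $y_j=0$, the measure $\pi$ gives mass at least $\alpha/\Gamma$ to each of $\pm\rho$, so $\mathrm{Var}_\pi z_j\ge2\alpha\rho^2/\Gamma$. Since $\ln''\le-1/4$ on $(0,2]$, we have for $x=\pm1$ and all $j$
\begin{equation*}
\E_\pi\ln(1+xz_j)\le\ln(1+x\,\E_\pi z_j)-\tfrac18\mathrm{Var}_\pi z_j .
\end{equation*}
As $y$ has at least $qn/2$ zeros, the mean of $\exp(\E_\pi\ln u_m)$ over $x_m$ is at most $e^{-t-\beta n}$. Thus $m\in\cH_R$ with probability at most $e^{-t-\beta n+n^{0.9}}$, independently for different $m$. It follows that $|\cH_R|\ge L_0$ with probability at most $e^{-2n+o(n)}=o(6^{-n})$.

{\em A moment bound.} The other parts use a moment argument in the manner of \cite{jor}. Let $f(S)\ge0$, for $|S|\le j$, depend only on the codewords in $S$. Suppose that $f(S)\le\tau$ for $S\ne\emptyset$. Suppose also that, for $m\notin S$, the mean of $f(S\cup\{m\})$ over $x_m$ is at most $2e^{-t}f(S)$. Put
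\begin{equation*}
N=\sum_{|S|=j}f(S),\qquad N_0=(2\mu)^jf(\emptyset)+(jn^2+1)^j\tau .
\end{equation*}
Condition on any $jn^2$ or fewer codewords, and group the sets $S$ by their intersection $S'$ with these. The conditional mean of $N$ is at most $\sum_{S'}(2\mu)^{j-|S'|}f(S')\le N_0$. Expanding all but one factor of $N^h$ shows, by induction, that $N^h$ has mean at most $N_0^h$ for $h\le n^2$. Therefore
\begin{equation}\label{equ-moment}
\Pr\{N>eN_0\}\le e^{-n^2}.
\end{equation}

{\em Part (a).} Apply (\ref{equ-moment}) with $j=\tau=1$ and $f(S)=\psi_S(z)$ at the $e^{O(n\ln n)}$ points of a grid of mesh $1/n$. Rounding $z$ to the grid changes each $\psi_m$ by a bounded factor.

{\em Part (d).} Take $j=\ell$ and $f(S)=\Ea[\psi_R\psi_S]\one\{S\cap\cH_R=\emptyset\}$. The condition on means holds because $\psi_m\le u_m$. By Lemma~\ref{lemma-pos}(i) and the definition of $\cH_R$, we may take $\tau=e^{O(k)-b}\E\psi_R$. Also $f(\emptyset)\le e^{2\Gamma\theta k}\E\psi_R\le\mu^{1-\ell}\E\psi_R$, by the choice of $\ell$. Hence $N_0=O(\mu)\E\psi_R$.

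{\em Part (c).} For $1\le j<\ell$, take $f(S)=F_R(S)\one\{S\cap\cH_R=\emptyset\}$, with the same $\tau$. Only the condition on means needs proof. Fix $(B,z_A)$ and let $T=R\cup S$. We may assume that $T$ is good, since otherwise both sides vanish. If $T\cup\{m\}$ is good, then Lemma~\ref{lemma-pos}(ii) and the identity $u_m-\psi_m=u_m\psi_m$ give
\begin{equation*}
\Es'[\psi_T\psi_m]\le\Es'[\psi_Tu_m].
\end{equation*}
The mean of the right side over all $x_m$ is $e^{-t}\Es'\psi_T$. From this we must remove the words for which $T\cup\{m\}$ is not good. Since $\gamma_{i+1}=\epsilon\gamma_i/2$, Hoeffding's inequality shows that these words have posterior probability $e^{-\Omega(b)}$, for every $z$. Their contribution has absolute value at most
\begin{equation*}
e^{-t-\Omega(b)}\,\Ea'\psi_T\le e^{-t}\,\Es'\psi_T,
\end{equation*}
by Lemma~\ref{lemma-pos}(i) and (ii). Multiplying by $\chi_R$ and averaging over $(B,z_A)$ proves the condition. A union bound in (\ref{equ-moment}) over $y$, $R$ and $j$ completes the proof.\qed

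\begin{thebibliography}{12}
\bibitem{lhu} W. Liu, S. H. Hassani, and R. Urbanke, ``The least degraded and the least upgraded channel with respect to a channel family,'' arXiv:1304.5150, 2013.
\bibitem{bbt} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacity of a class of channels,'' {\em Ann. Math. Statist.}, vol. 30, pp. 1229--1241, 1959.
\bibitem{kol} A. Kolchinsky, ``A novel approach to the partial information decomposition,'' {\em Entropy}, vol. 24, art. 403, 2022.
\bibitem{rauh} J. Rauh, P. K. Banerjee, E. Olbrich, G. Mont\'ufar, and J. Jost, ``Continuity and additivity properties of information decompositions,'' arXiv:2204.10982, 2022.
\bibitem{br} N. Bertschinger and J. Rauh, ``The Blackwell relation defines no lattice,'' in {\em Proc. IEEE ISIT}, 2014, pp. 2479--2483.
\bibitem{had} F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, ``Simulation of a channel with another channel,'' arXiv:1305.5901, 2013.
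\bibitem{ru08} T. Richardson and R. Urbanke, {\em Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh, and Y. Wu, ``Sample complexity of population recovery,'' arXiv:1702.05574, 2017.
\bibitem{dos} A. De, R. O'Donnell, and R. Servedio, ``Sharp bounds for population recovery,'' arXiv:1703.01474, 2017.
\bibitem{hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{veh} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' {\em IEEE Trans. Inform. Theory}, vol. 60, pp. 3797--3820, 2014.
\bibitem{jor} S. Janson, K. Oleszkiewicz, and A. Ruci\'nski, ``Upper tails for subgraph counts in random graphs,'' {\em Israel J. Math.}, vol. 142, pp. 61--92, 2004.
\end{thebibliography}
\end{document}
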